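# Necessary and sufficient step-size conditions for a Halpern forward–backward algorithm with a quasi-nonexpansive mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Halpern-type forward–backward algorithm in Hilbert space for finding a zero of $A+B$ that is fixed by $S$. Here $A$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone, and $S$ is quasi-nonexpansive with $I-S$ demiclosed at zero. For relaxation parameters bounded away from $0$ and $1$, we determine exactly which step sizes give strong convergence to the solution nearest the anchor, for all solvable problems of this kind and all vanishing, nonsummable anchor weights. Such steps may exceed $2\alpha$ infinitely often. The conditions are sufficient for nonexpansive $S$, and they remain necessary for that smaller class when the steps are at most $2\alpha$. We also show that the convergence theorem of Wang and Lou for a variant of the algorithm is false as stated, and we correct it.

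**Keywords:** quasi-nonexpansive mapping; maximal monotone operator; inverse strongly monotone mapping; long steps; Jacobi matrix.

**2020 AMS Subject Classification:** 47H05, 47H09, 47J25, 47B36.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $A:C\to H$ and $B:H\to2^H$, we consider the inclusion

$$0\in Ax+Bx. \tag{1.1}$$

Two instances are classical.

(a) If $B$ is the subdifferential of a proper lower semicontinuous convex function, then (1.1) is a mixed variational inequality.

(b) If $B$ is the normal cone operator of $C$, then (1.1) asks for $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. The solution set is then written $VI(C,A)$.

Let $F(S)$ be the fixed point set of $S:C\to C$. We look for the point $P_Fu$ of $F=F(S)\cap(A+B)^{-1}0$ nearest to a given $u$. With $J_\lambda=(I+\lambda B)^{-1}$ and $\theta\in\{0,1\}$, the algorithm is

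$$\begin{cases}y_n=J_{\lambda_n}\big(\alpha_nu+(1-\alpha_n)x_n-(1-\theta\alpha_n)\lambda_nAx_n\big),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)Sy_n,\end{cases} \tag{1.2}$$

where $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n>0$. The customary conditions are

**(C1)** $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

**(C2)** $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

Following Takahashi, Takahashi and Toyoda [1], Wang and Lou [2] studied the case $\theta=1$ with $A$ $\alpha$-inverse strongly monotone, $B$ maximal monotone and $S$ nonexpansive. Their Theorem 3.1 asserts that $x_n\to P_Fu$ under (C1), (C2) and

$$0<\inf_n\lambda_n\le\sup_n\lambda_n<2\alpha,\qquad \lambda_{n+1}-\lambda_n\to0. \tag{1.3}$$

This is true for variational inequalities, but not for general $B$ (Remark 3.2). For that reason we treat $\theta=0$ as well.

For related schemes, Maingé's technique [3] removes the last requirement in (1.3) and admits quasi-nonexpansive mappings; see also [4]. The steps remain below $2\alpha$. More is known when $S=I$. Strongly convergent methods with steps up to $2\alpha$ are given in [5, 6], and without an anchor, under-relaxation permits constant steps below $4\alpha$ [7, 8]. Constant steps above $2\alpha$ fail in (1.2), as $A=I/\alpha$, $B=0$, $S=-I$ shows. Occasional long steps have been justified for gradient descent [9], and random long relaxations for stochastic fixed point iterations [10]. We know of no earlier theorem that allows steps to exceed $2\alpha$ by a fixed amount infinitely often for general $A$, $B$ and nonexpansive $S$.

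The aim of this paper is to replace (1.3) by exact conditions. Put

$$t_n=1-\beta_n,\qquad k_n=\frac{\beta_n}{t_n},\qquad v_n=\frac{t_n\lambda_n(2\alpha-\lambda_n)}{\alpha^2}.$$

For finitely supported real sequences $r=(r_n)_{n\ge0}$, let

$$Q(r)=\sum_{n\ge0}\big[k_n(r_{n+1}-r_n)^2+v_nr_n^2\big].$$

This is the quadratic form of a Jacobi matrix, and steps above $2\alpha$ contribute negative terms to it. Our conditions are:

**(C3)** for some integer $L_0\ge1$, $\ \liminf_n\sum_{j=n}^{n+L_0-1}\lambda_j|2\alpha-\lambda_j|>0$;

**(C4)** there are $\varepsilon_n\ge0$ with $\sum_n\varepsilon_n^2<\infty$ such that $Q(r)+\sum_n\varepsilon_nr_n^2\ge0$ for every finitely supported $r$.

Both follow from (1.3). Assume (C2) and $F\neq\emptyset$, and let $S$ range over the quasi-nonexpansive mappings with $I-S$ demiclosed at zero. We prove that (1.2) with $\theta=0$ converges to $P_Fu$ for all data and all weights satisfying (C1) if and only if (C3) and (C4) hold. The same equivalence holds for $\theta=1$ in the case of variational inequalities. For $\theta=1$ and general $B$, we find the true limit whenever a weighted mean of the steps converges.

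For example, if $\beta_n=1/2$ and the steps alternate between $\alpha$ and $\Lambda\alpha$ with $\Lambda\ge1$, the exact bound is $\Lambda\le1+3/\sqrt5\approx2.34$. Longer periods and $\beta_n$ closer to $1$ allow arbitrarily large $\Lambda$.

The proofs borrow three devices: the Riccati factorization of a nonnegative Jacobi form [11], the addition of a quadratic storage term to a Lyapunov function [12], and the convexity of a kinetic energy in the squares of its variables [13].

## 2. Preliminaries

We recall the terminology.

(1) $A:C\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for $x,y\in C$.

(2) $S:C\to C$ is *quasi-nonexpansive* if $F(S)\ne\emptyset$ and $\|Sx-q\|\le\|x-q\|$ for $x\in C$ and $q\in F(S)$.

(3) $I-S$ is *demiclosed at zero* if $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$ imply $Sz=z$.

Nonexpansive mappings with a fixed point satisfy (2) and (3). A maximal monotone operator has firmly nonexpansive resolvents, and its graph is sequentially closed for the weak–strong topology; see [14].

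Fix $\alpha>0$. We call the data $(H,C,A,B,S,u,x_0)$ *admissible* if (1)–(3) hold, $B$ is maximal monotone with $\operatorname{dom}B\subset C$, $F\ne\emptyset$, $u\in H$ and $x_0\in C$. The set $F$ is then closed and convex.

If $p,q\in F$, monotonicity of $B$ gives $\langle Ap-Aq,p-q\rangle\le0$, so $Ap=Aq$. We write

$$w=Ap\qquad(p\in F).$$

Replacing $(A,B,\lambda_n)$ by $(\alpha A,\alpha B,\lambda_n/\alpha)$ changes neither (1.2) nor (C3) and (C4). **In all lemmas and proofs we therefore take $\alpha=1$**, so that $v_n=t_n-t_n(1-\lambda_n)^2$.

The following three lemmas concern only the parameters.

**Lemma 2.1.** *Assume (C2) and (C4). Then $\{\lambda_n\}$ is bounded. There are a bounded real sequence $\{h_n\}$ and numbers $\gamma_n>0$, with $\{\gamma_n\}$ and $\{1/\gamma_n\}$ bounded, such that*

$$k_n\|g'-g\|^2+(v_n+\varepsilon_n+h_n)\|g\|^2-h_{n+1}\|g'\|^2=\frac{k_n}{\gamma_n}\|g'-\gamma_ng\|^2 \tag{2.1}$$

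*for all vectors $g,g'$ of a Hilbert space. The numbers $b_n=1+h_n$ satisfy $\liminf_n b_n\ge0$ and*

$$\gamma_n-\beta_n=t_n\gamma_nb_{n+1},\qquad b_n+\varepsilon_n=\beta_n\gamma_nb_{n+1}+t_n(1-\lambda_n)^2. \tag{2.2}$$

**Proof.** Start from $h_0=0$ and $\phi_0=1$, and define

$$k_n\gamma_n=k_n+v_n+\varepsilon_n+h_n,\qquad h_{n+1}=k_n-\frac{k_n}{\gamma_n},\qquad \phi_{n+1}=\gamma_n\phi_n. \tag{2.3}$$

As long as $\gamma_n>0$, expansion gives (2.1) and (2.2).

Suppose $\gamma_0,\dots,\gamma_{n-1}>0$, and apply (C4) to $r=(\phi_0,\dots,\phi_n,\tau,0,\dots)$. By (2.1), the terms with index less than $n$ add up to $h_n\phi_n^2$. Thus

$$0\le k_n\gamma_n\phi_n^2-2k_n\phi_n\tau+O(\tau^2).$$

Taking $\tau>0$ small gives $\gamma_n>0$, so the recursion continues indefinitely.

For $n\ge1$, (2.3) gives

$$k_n\gamma_n+\frac{k_{n-1}}{\gamma_{n-1}}+(1-v_n)=k_n+k_{n-1}+\varepsilon_n+1.$$

The three terms on the left are nonnegative and the right side is bounded. With (C2), this proves all the boundedness assertions.

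Finally, (2.2) gives $(\gamma_n-\beta_n)b_{n+1}\ge0$, and hence $b_n+\varepsilon_n\ge\beta_n^2b_{n+1}$. Since $\sup_n\beta_n<1$ and $\varepsilon_n\to0$, the finite number $\liminf_nb_n$ cannot be negative. □

**Lemma 2.2.** *Assume (C2)–(C4), and let $\phi_n$ be as in (2.3). There is an integer $L\ge L_0$ such that, for every large $n$, some $j\in[n-L,n)$ satisfies*

$$\phi_j\ge2\phi_n\qquad\text{or}\qquad |b_j\phi_j^2-b_n\phi_n^2|\ge\phi_n^2/L.$$

**Proof.** Otherwise, for each $L\ge L_0$ there is $n_L\ge2L$ at which both inequalities fail for every $j\in[n_L-L,n_L)$. Shift the indices by $n_L$, divide $\phi$ by $\phi_{n_L}$, and let $L\to\infty$ along a diagonal subsequence.

We obtain sequences indexed by $j\le0$, which we denote by the same letters. They satisfy $\sup_j\beta_j<1$ and

$$0<\phi_j\le2,\qquad\phi_0=1,\qquad b_j\phi_j^2=c^2$$

for some $c\ge0$. For $j<0$ they also satisfy $\phi_{j+1}=\gamma_j\phi_j$ and (2.2) with $\varepsilon_j=0$. By (C3), $\lambda_j\notin\{0,2\}$ for some $j<0$.

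The first relation in (2.2) becomes $\phi_{j+1}=\beta_j\phi_j+t_jc^2/\phi_{j+1}$, that is,

$$(\phi_{j+1}-c)\Big(1+\frac{t_jc}{\phi_{j+1}}\Big)=\beta_j(\phi_j-c).$$

Hence $|\phi_{j+1}-c|\le\beta_j|\phi_j-c|$. Since $\phi_j$ stays bounded as $j\to-\infty$, it follows that $\phi_j=c=1$ for all $j\le0$. Then $b_j=1$ for $j\le0$ and $\gamma_j=1$ for $j<0$. The second relation in (2.2) gives $(1-\lambda_j)^2=1$ for all $j<0$, a contradiction. □

**Lemma 2.3.** *Assume that (C2) holds and (C4) fails. Then there are bounded real sequences $\{\tilde v_n\}$ and $\{r_n\}$ such that $v_n\le\tilde v_n\le t_n$ and*

$$T_N:=-\sum_{n<N}\Big[k_n(r_{n+1}-r_n)^2+\tilde v_nr_n^2+\tfrac12r_n^4\Big]\longrightarrow\infty.$$

**Proof.** Put $\bar k=\sup_nk_n$, $K_0=2\bar k+1$ and $\tilde v_n=\max\{v_n,-K_0\}$. Let $\tilde Q$ be the form with $\tilde v_n$ in place of $v_n$.

Condition (C4) also fails for $\tilde Q$. Indeed, if it held, testing unit vectors would give $\tilde v_n\ge-2\bar k-\varepsilon_n$, so $\tilde v_n=v_n$ for large $n$. Enlarging finitely many $\varepsilon_n$ would then give (C4) for $Q$.

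Let $G_n(r)$ be the expression in square brackets in the statement, and let $G=\sum_nG_n$. Fix $m\ge0$. For $l\ge m+2$, let $\psi$ minimize the coercive function $G$ over sequences supported in $\{m+1,\dots,l-1\}$. Replacing $\psi_n$ by $\min\{|\psi_n|,\sqrt{K_0}\}$ does not increase $G$, so we may assume $0\le\psi_n\le\sqrt{K_0}$. We make three comparisons.

First, comparison with multiples of $\psi$ gives $G(\psi)=-\frac12\sum_n\psi_n^4$.

Second, let $r$ be supported in the same interval and put $\psi_n^\tau=(\psi_n^2+\tau r_n^2)^{1/2}$ for $\tau>0$. The triangle inequality in the plane gives $\tilde Q(\psi^\tau)\le\tilde Q(\psi)+\tau\tilde Q(r)$. Dividing $G(\psi^\tau)-G(\psi)\ge0$ by $\tau$ and letting $\tau\downarrow0$, we obtain

$$\tilde Q(r)+\sum_n\psi_n^2r_n^2\ge0. \tag{2.4}$$

Third, comparison with the sequence obtained by setting $\psi_n=0$ for $n<i$ gives

$$\sum_{n<i}G_n(\psi)\le k_{i-1}\psi_i^2\le\bar kK_0\qquad(m<i\le l). \tag{2.5}$$

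We claim that $G(\psi)\le-1$ for some $l$. If not, $\sum_n\psi_n^4<2$ for all $l$. A subsequential pointwise limit $(\varepsilon_n)$ of $(\psi_n^2)$ is then square summable. By (2.4), $\tilde Q(r)+\sum_n\varepsilon_nr_n^2\ge0$ for finitely supported $r$ vanishing on $[0,m]$. Deleting $r_0,\dots,r_m$ from an arbitrary $r$ changes $\tilde Q(r)$ by at most a constant times $\sum_{n\le m+1}r_n^2$. So (C4) holds for $\tilde Q$ after enlarging finitely many $\varepsilon_n$, which is impossible.

Starting with $m=0$, choose such an $l$, use it as the next $m$, and continue. Let $r$ be the concatenation of the minimizers. Each completed block adds at least $1$ to $T_N$, and by (2.5) an incomplete block subtracts at most $\bar kK_0$. Hence $T_N\to\infty$. □

## 3. Main results

Put $a_n=t_n\alpha_n$, and define weighted means of the steps by

$$\bar\lambda_0=0,\qquad\bar\lambda_{n+1}=(1-a_n)\bar\lambda_n+a_n\lambda_n. \tag{3.1}$$

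**Theorem 3.1.** *Let the data be admissible, assume (C1)–(C4), and let $\{x_n\}$ be generated by (1.2). Then $\{x_n\}$ is bounded, and the following hold in norm.*

*(a) If $\theta=0$, then $x_n\to P_Fu$.*

*(b) If $\theta=1$ and $\langle w,\cdot\rangle$ is constant on $F$, then $x_n\to P_Fu$.*

*(c) If $\theta=1$ and $\bar\lambda_n\to\bar\lambda$, then $x_n\to P_F(u+\bar\lambda w)$.*

**Proof.** Fix any $p\in F$ and put

$$g_n=Ax_n-w,\qquad s_n=\|g_n\|,\qquad\xi_n=x_n-p-g_n,\qquad\pi_n=\langle g_n,\xi_n\rangle,$$

$$u_n=u+\theta\lambda_nw,\qquad f_n=u_n-x_n+\theta\lambda_ng_n,\qquad M_n=1+\max_{j\le n}\|x_j-p\|.$$

Inverse strong monotonicity gives $s_n\le\|x_n-p\|$, $\pi_n\ge0$ and

$$\|x_{n+1}-x_n\|^2\ge\|g_{n+1}-g_n\|^2+\|\xi_{n+1}-\xi_n\|^2. \tag{3.2}$$

We have $y_n=J_{\lambda_n}(x_n-\lambda_nAx_n+\alpha_nf_n)$ and $p=J_{\lambda_n}(p-\lambda_nw)$. Since $\{\lambda_n\}$ is bounded, the vectors $g_n$, $\xi_n$, $f_n$ and $y_n-p$ are $O(M_n)$, and $M_{n+1}=O(M_n)$. Constants may depend on the data, the parameters and $p$, but never on the indices.

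*Step 1: an energy inequality.* Firm nonexpansiveness gives

$$\|y_n-p\|^2\le\langle x_n-p-\lambda_ng_n+\alpha_nf_n,\ y_n-p\rangle.$$

Since $\langle g_n,x_n-p\rangle=s_n^2+\pi_n$, this can be written as

$$\begin{aligned}\|y_n-p\|^2\le{}&\|x_n-p\|^2-\lambda_n(2-\lambda_n)s_n^2-2\lambda_n\pi_n\\&-\|x_n-y_n-\lambda_ng_n\|^2+2\alpha_n\langle f_n,y_n-p\rangle.\end{aligned}$$

Quasi-nonexpansiveness of $S$ gives

$$\|x_{n+1}-p\|^2\le\beta_n\|x_n-p\|^2+t_n\|y_n-p\|^2-k_n\|x_{n+1}-x_n\|^2.$$

Define

$$V_n=\|x_n-p\|^2+h_ns_n^2=\|\xi_n\|^2+2\pi_n+b_ns_n^2, \tag{3.3}$$

$$D_n=V_n-V_{n+1}+\varepsilon_ns_n^2+2a_n\langle f_n,y_n-p\rangle. \tag{3.4}$$

Then $D_n=O(M_n^2)$. Combining the two preceding inequalities with (3.2) and (2.1), we get

$$D_n\ge\frac{k_n}{\gamma_n}\|g_{n+1}-\gamma_ng_n\|^2+k_n\|\xi_{n+1}-\xi_n\|^2+2t_n\lambda_n\pi_n+t_n\|x_n-y_n-\lambda_ng_n\|^2. \tag{3.5}$$

*Step 2: control of $s_n$.* The right side of (3.5) does not bound $s_n$ directly, and here Lemma 2.2 is needed. Put

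$$e_n=M_n\sqrt{D_n}+M_n^2(\alpha_n+\varepsilon_n),\qquad E_n=e_{n-L}+\dots+e_{n-1}.$$

By (3.4) and (3.5), each of the quantities

$$V_{n+1}-V_n,\quad\|\xi_{n+1}\|^2-\|\xi_n\|^2,\quad s_{n+1}^2-\gamma_n^2s_n^2,\quad\lambda_n\pi_n,\quad\pi_{n+1}-\gamma_n\pi_n$$

is $O(e_n)$. For the last one we use

$$\pi_{n+1}-\gamma_n\pi_n=\langle g_{n+1}-\gamma_ng_n,\xi_{n+1}\rangle+\gamma_n\langle g_n,\xi_{n+1}-\xi_n\rangle.$$

By (C3), there is $c_0>0$ such that every sufficiently late block of $L$ consecutive indices contains an index $i$ with $\lambda_i\ge c_0$. At this index $\pi_i=O(e_i)$. Since $\gamma_j$ and $1/\gamma_j$ are bounded, it follows that $\pi_j=O(E_n)$ for all $j\in[n-L,n]$ when $n$ is large. For such $j$, the estimates above and (3.3) give

$$b_js_j^2-b_ns_n^2=O(E_n),\qquad s_j^2=\frac{\phi_j^2}{\phi_n^2}s_n^2+O(E_n).$$

Take the index $j$ supplied by Lemma 2.2. The first alternative gives $s_n^2\le\frac14s_j^2+O(E_n)$, and the second gives $s_n^2=O(E_n)$. Thus, for some $K$ and all large $n$,

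$$s_n^2\le\tfrac14\max_{n-L\le j<n}s_j^2+KE_n.$$

Let $\omega=2^{-1/L}$, $\Phi_0=1$ and $\Phi_{n+1}=\omega(\Phi_n+e_n)$. Then $E_n\le2\Phi_n$, and $\Phi_j\le2\Phi_n$ for $j\in[n-L,n]$. Choose $K'\ge4K$ large enough to cover the initial indices. Induction gives

$$s_n^2\le K'\Phi_n\qquad(n\ge0). \tag{3.6}$$

*Step 3: summation.* Call an integer interval $I=[m,l)$ *short* if $\sum_{n\in I}a_n\le2$. Asymptotic statements about $I$ are uniform over short intervals as $m\to\infty$.

We have $\Phi_n=O(M_n^2)$ and, by convexity, $\Phi_{n+1}^2\le\omega\Phi_n^2+e_n^2/(1-\omega)$. Also $\sum_I(\alpha_n+\varepsilon_n)^2=O(1)$. Summing and using (3.6), we obtain

$$\sum_Is_n^4=O\Big(M_l^4+M_l^2\sum_ID_n\Big).$$

Since $\sum_{n\ge m}\varepsilon_n^2\to0$, the Cauchy–Schwarz inequality gives

$$\sum_I\varepsilon_ns_n^2=o\Big(M_l^2+\sum_ID_n\Big).$$

On the other hand, (3.4) gives $\sum_ID_n\le O(M_l^2)+\sum_I\varepsilon_ns_n^2$. Therefore

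$$\sum_ID_n=O(M_l^2),\qquad\sum_Is_n^4=O(M_l^4),\qquad\sum_I\varepsilon_ns_n^2=o(M_l^2). \tag{3.7}$$

Let $\rho_n=s_n+\|x_n-y_n\|+\|x_{n+1}-x_n\|$. By (3.5), $\rho_n=O(s_n+\sqrt{D_n})$. Hence (3.7), Hölder's inequality and $a_n\to0$ yield

$$\sum_I\rho_n^4=O(M_l^4),\qquad\sum_Ia_n\rho_n\le\Big(\sum_Ia_n^{4/3}\Big)^{3/4}\Big(\sum_I\rho_n^4\Big)^{1/4}=o(M_l). \tag{3.8}$$

Moreover,

$$\langle f_n,y_n-p\rangle=\langle u_n-p,x_n-p\rangle-\|x_n-p\|^2+O(M_n\rho_n).$$

Summing (3.4) once more, we arrive at

$$V_l+2\sum_Ia_n\|x_n-p\|^2\le V_m+2\sum_Ia_n\langle u_n-p,x_n-p\rangle+o(M_l^2). \tag{3.9}$$

*Step 4: boundedness.* We first prove the implication

$$\sum_Ia_n\langle u_n-p,x_n-p\rangle\le o(M_l^2)\quad\Longrightarrow\quad\|x_n-p\|=o(M_n). \tag{3.10}$$

Assume its hypothesis. By (3.3), $b_ns_n^2\le V_n\le2K_1\|x_n-p\|^2$ for some $K_1>0$. In particular $\liminf_nV_n/M_n^2\ge0$, and $\Gamma=\limsup_nV_n/M_n^2$ is finite.

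For large $l$, choose $m$ with $1\le\sum_{[m,l)}a_n\le2$. Then $m\to\infty$ as $l\to\infty$. Applying (3.9) to $[n,l)$ gives

$$V_l\le2K_1\|x_n-p\|^2+o(M_l^2)\qquad(m\le n<l).$$

Averaging with the weights $a_n$ and applying (3.9) to $[m,l)$, we find

$$V_l\le2K_1\sum_{[m,l)}a_n\|x_n-p\|^2+o(M_l^2)\le K_1(V_m-V_l)+o(M_l^2).$$

Since $M_m\le M_l$, this gives $(1+K_1)\Gamma\le K_1\Gamma$. Thus $\Gamma=0$ and $V_n=o(M_n^2)$. By (3.4), $D_n=o(M_n^2)$. It follows successively that $e_n$, $\Phi_n$ and $s_n^2$ are $o(M_n^2)$. Now (3.3) proves (3.10).

If $\{x_n\}$ were unbounded, the sum in (3.10) would be $O(M_l)=o(M_l^2)$. The conclusion of (3.10) would then contradict the fact that $M_n=1+\|x_n-p\|$ infinitely often. So $\{x_n\}$ and $\{M_n\}$ are bounded.

*Step 5: weak limits.* Let $\bar\rho_n=\rho_n+\dots+\rho_{n+L-1}$. We claim that $q\in F$ whenever $\bar\rho_n\to0$ and $x_n\rightharpoonup q$ along a subsequence.

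For each $n$ in this subsequence choose $j\in[n,n+L)$ with $\lambda_j\ge c_0$. Then $x_j\rightharpoonup q$, $y_j\rightharpoonup q$, $Ax_j\to w$, and

$$\|y_j-Sy_j\|\le\|y_j-x_j\|+\|x_{j+1}-x_j\|/t_j\to0.$$

Hence $Sq=q$. From $\|Ax_j-Aq\|^2\le\langle Ax_j-Aq,x_j-q\rangle\to0$ we get $Aq=w$. Finally,

$$\frac{x_j-y_j+\alpha_jf_j}{\lambda_j}-Ax_j\in By_j,$$

and these vectors converge strongly to $-w$. So $-w\in Bq$, which proves the claim.

Now let $z\in H$ satisfy $\langle z,q-p\rangle\le0$ for all $q\in F$. For each $\eta>0$ there is $K_\eta$ such that

$$\langle z,x_n-p\rangle\le\eta+K_\eta\bar\rho_n\qquad\text{for all large }n.$$

Otherwise some subsequence would have $\bar\rho_n\to0$ and $\langle z,x_n-p\rangle>\eta$, and a weak cluster point of it would contradict the claim. As in (3.8), $\sum_Ia_n\bar\rho_n\to0$. Consequently

$$\sum_Ia_n\max\{\langle z,x_n-p\rangle,0\}\to0. \tag{3.11}$$

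*Step 6: the limit.* In cases (a) and (b), set $\bar\lambda=0$. In all cases, put $\bar u=u+\theta\bar\lambda w$ and choose $p=P_F\bar u$. Then

$$u_n-p=(\bar u-p)+\theta(\lambda_n-\bar\lambda)w,$$

and (3.11) applies to $z=\bar u-p$. If $\theta=0$, then (3.10) proves (a).

For $\theta=1$, it suffices by (3.10) to show that $w$ belongs to

$$Y=\Big\{z\in H:\ \sum_Ia_n(\lambda_n-\bar\lambda)\langle z,x_n-p\rangle\to0\Big\}.$$

This is a closed linear subspace, because the functionals involved are uniformly bounded. Applying (3.11) to $z$ and $-z$ shows that $(F-p)^\perp\subset Y$. This proves (b).

In case (c), let $q\in F$, and let $V_n^q$ denote (3.3) with $q$ in place of $p$. Then

$$2\langle q-p,x_n-p\rangle=V_n-V_n^q+\|q-p\|^2.$$

By (3.4) and (3.7), applied to both $p$ and $q$, this bounded sequence has total variation $O(1)$ on short intervals. By (3.1),

$$\sum_Ia_n(\lambda_n-\bar\lambda)=\bar\lambda_l-\bar\lambda_m+\sum_Ia_n(\bar\lambda_n-\bar\lambda)\to0.$$

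Summation by parts gives $q-p\in Y$. Thus $Y$ contains $F-p$ and its orthogonal complement, so $Y=H$. This proves (c). □

**Remark 3.2.** Take $H=C=\mathbb R$, $Ax=1$, $Bx=\{-1\}$, $S=I$, $u=x_0=0$ and $\theta=1$. These data are admissible for every $\alpha>0$, and $F=\mathbb R$. Since $J_\lambda x=x+\lambda$, the iteration gives $x_n=\bar\lambda_n$. The hypothesis in (c) is therefore necessary for convergence for all data.

With $\lambda_n=\alpha$, the limit is $\alpha$, whereas $P_Fu=0$. If $\lambda_n$ oscillates slowly enough between $\alpha/2$ and $\alpha$, there is no limit at all. Both choices satisfy (1.3), so Theorem 3.1 of [2] is false as stated. The error is in formula (3.2) there, which uses $p=J_{\lambda_n}(p-(1-\alpha_n)\lambda_nAp)$ in place of $p=J_{\lambda_n}(p-\lambda_nAp)$.

Next we prove the converse. Its examples have $C=H$, $B=0$ and $w=0$, so it applies to both (a) and (b).

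**Theorem 3.3.** *Assume (C2), and let $\theta\in\{0,1\}$.*

*(a) If (C3) fails, there are weights satisfying (C1) and admissible data in $\mathbb R$, with $B=0$ and $S$ nonexpansive, for which $\{x_n\}$ does not converge to $P_Fu$.*

*(b) If (C4) fails, there are weights satisfying (C1) and admissible data in $\mathbb R^2$, with $B=0$, $A$ linear and $S$ a quasi-nonexpansive $C^\infty$ mapping, for which $\|x_n\|\to\infty$.*

**Proof.** (a) Take $Ax=x$ and $Sx=|x|$, so that $F=\{0\}$. Choose successive disjoint intervals $I_i$ of length $i\ge2$ with $\sum_{I_i}\lambda_n|2-\lambda_n|\le1/i$. On these intervals $\lambda_n\le3$.

Let $\iota_n\in\{-1,1\}$ satisfy $\iota_n(1-\lambda_n)=|1-\lambda_n|$. After passing to a subsequence of the intervals, there is $u\in\{-1,1\}$ such that $\iota_n=u$ for at least half the indices of each $I_i$. Put $\alpha_n=1/i$ at those indices and $\alpha_n=2^{-n-1}$ elsewhere. Then (C1) holds.

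For $n\in I_i$, the inequalities $|y_n|\ge\iota_ny_n$ and $\big||1-\lambda_n|-1\big|\le\lambda_n|2-\lambda_n|$ give

$$x_{n+1}-x_n\ge t_n\alpha_n\iota_nu-\big(\lambda_n|2-\lambda_n|+2\alpha_n\big)|x_n|.$$

If $x_n\to0$, summing over $I_i$ and letting $i\to\infty$ yields $0\ge\frac12\inf_nt_n$. This contradicts (C2).

(b) Let $A$ be the orthogonal projection onto the first coordinate axis, and let $u=0$. We construct the orbit first and $S$ afterwards. Take $\tilde v_n$, $r_n$ and $T_N$ from Lemma 2.3. For a small $\tau>0$, put

$$c_n=\tau r_n,\qquad d_n=c_n^2+c_{n+1}^2,\qquad\sigma_n=\frac{c_{n+1}-\beta_nc_n}{t_n},\qquad\nu_n=1-\frac{\tilde v_n}{t_n}.$$

The sequence $\{\nu_n\}$ is bounded, and $0\le\nu_n\le(1-\lambda_n)^2$.

Choose $N_1<N_2<\cdots$ with $T_N\ge i$ for all $N\ge N_i$. For a small $\varepsilon>0$, let $\alpha_{N_i}=\varepsilon/i$, and let $\alpha_n=\varepsilon2^{-n}$ at all other indices. Then (C1) holds, and

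$$\sum_{n<N}\alpha_n\le\varepsilon(2+T_N)\qquad\text{for large }N. \tag{3.12}$$

With numbers $\eta_n>0$ to be chosen, set $R_0=1$ and

$$\delta_n=\tfrac12(\nu_nc_n^2-\sigma_n^2)-\eta_n,\qquad R_{n+1}=(1+t_n\delta_n)R_n,\qquad x_n=R_n(c_n,1).$$

This sequence obeys (1.2) provided that $Sy_n=z_n$, where

$$y_n=R_n\big([1-\alpha_n-(1-\theta\alpha_n)\lambda_n]c_n,\ 1-\alpha_n\big),\qquad z_n=R_n(\sigma_n+\delta_nc_{n+1},\ 1+\delta_n).$$

For either value of $\theta$, the square bracket has modulus at least $(1-\alpha_n)\sqrt{\nu_n}-\alpha_n$. So there is $K\ge1$, independent of $\tau$ and $\varepsilon$, such that whenever $d_n,\eta_n\le1$,

$$\frac{\|y_n\|^2}{R_n^2}\ge1+\nu_nc_n^2-K\alpha_n,\qquad\frac{\|z_n\|^2}{R_n^2}\le1+\nu_nc_n^2-2\eta_n+K(d_n^2+\eta_n^2).$$

Choose $\eta_n$ strictly between $K(d_n^2+\alpha_n)$ and $2K(d_n^2+\alpha_n)$. If $\tau$ and $\varepsilon$ are small, then $d_n\le1$, $K\eta_n\le1$ and $|\delta_n|\le1/2$, and hence $\|z_n\|<\|y_n\|$. By avoiding finitely many values of $\eta_n$ at each stage, we also make the points $y_n$ pairwise distinct.

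We next show that $R_n\to\infty$. A direct computation gives

$$t_n(\nu_nc_n^2-\sigma_n^2)=c_n^2-c_{n+1}^2-k_n(c_{n+1}-c_n)^2-\tilde v_nc_n^2. \tag{3.13}$$

Use $\log(1+t_n\delta_n)\ge t_n\delta_n-\delta_n^2$ and sum. For a constant $K'$ independent of $\tau$ and $\varepsilon$,

$$2\log R_N\ge-\tau^2\sum_{n<N}\big[k_n(r_{n+1}-r_n)^2+\tilde v_nr_n^2\big]-K'\tau^4\sum_{n<N}r_n^4-K'\sum_{n<N}\alpha_n-O(1).$$

Take $\tau$ and $\varepsilon$ so small that also $K'\tau^2\le1/2$ and $K'\varepsilon\le\tau^2/2$. By (3.12),

$$2\log R_N\ge\tfrac12\tau^2T_N-O(1)\to\infty.$$

Thus $\|x_n\|\to\infty$ and $\|y_n\|\to\infty$.

We can therefore find a locally finite family of disjoint closed discs $U_n$, centered at $y_n$, with $\|y\|>\|z_n\|$ on $U_n$. Let $\chi_n$ be a $C^\infty$ function with values in $[0,1]$, supported in $U_n$, with $\chi_n(y_n)=1$. Define $Sy=\sum_n\chi_n(y)z_n$. Then $S$ is smooth, $Sy_n=z_n$, $S0=0$, and $\|Sy\|<\|y\|$ for $y\ne0$. So $S$ is quasi-nonexpansive with $F(S)=\{0\}$, and $I-S$ is demiclosed at zero by continuity. □

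If all steps are at most $2\alpha$, then (C4) holds with $\varepsilon_n=0$. Theorems 3.1 and 3.3(a) give the following.

**Corollary 3.4.** *Assume (C2), $\theta=0$ and $\lambda_n\in(0,2\alpha]$. Then $x_n\to P_Fu$ for all weights satisfying (C1) and all admissible data with $S$ nonexpansive if and only if (C3) holds.*

For periodic parameters, the criterion involves only a finite matrix.

**Corollary 3.5.** *Let $\{\beta_n\}$ and $\{\lambda_n\}$ have period $N$, and let $\theta=0$. Then $x_n\to P_Fu$ for all weights satisfying (C1) and all admissible data if and only if $\lambda_n\not\equiv2\alpha$ and*

$$Q_N(r):=\sum_{n=0}^{N-1}\big[k_n(r_{n+1}-r_n)^2+v_nr_n^2\big]\ge0\quad\text{for every }N\text{-periodic }r. \tag{3.14}$$

**Proof.** Condition (C2) is automatic, and (C3) means $\lambda_n\not\equiv2\alpha$. It remains to compare (3.14) with (C4).

Suppose (3.14) holds. Extend a finitely supported $r$ by zero to negative indices, and put $\bar r_i=(\sum_{j\in\mathbb Z}r_{i+jN}^2)^{1/2}$. The triangle inequality in $\ell^2$ gives

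$$0\le Q_N(\bar r)\le Q(r)+k_{N-1}r_0^2,$$

so (C4) holds.

Conversely, suppose $Q_N(r)<0$ for a periodic $r$, and truncate $r$ after $J$ periods. The value of $Q$ on the truncation is $JQ_N(r)+O(1)$. Since $\sum_{n\le JN}\varepsilon_n=o(\sqrt J)$ for every square summable $(\varepsilon_n)$, condition (C4) fails. □

**Example 3.6.** Let $\beta_n=\beta$, $N\ge2$ and $\Lambda\ge1$. Take $\lambda_n=\Lambda\alpha$ when $N$ divides $n$, and $\lambda_n=\alpha$ otherwise.

(a) For an $N$-periodic $r$, put $\sigma_n=(r_{n+1}-\beta r_n)/(1-\beta)$. The numbers $\sigma_0,\dots,\sigma_{N-1}$ can be prescribed freely. The computation in (3.13) and periodicity give

$$\frac{Q_N(r)}{1-\beta}=\sum_{n<N}\sigma_n^2-(\Lambda-1)^2r_0^2,\qquad r_0=\frac{1-\beta}{1-\beta^N}\sum_{n<N}\beta^{N-1-n}\sigma_n.$$

By the Cauchy–Schwarz inequality and its equality case, (3.14) holds exactly when

$$\Lambda\le\Lambda^*:=1+\sqrt{\frac{(1+\beta)(1-\beta^N)}{(1-\beta)(1+\beta^N)}}.$$

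We always have $\Lambda^*>2$, and $\Lambda^*\to1+\sqrt N$ as $\beta\uparrow1$.

(b) Replace the long step at $n=jN$ by $(\Lambda^*+(j+1)^{-\kappa})\alpha$, where $\kappa>0$. Then (C4) holds exactly when $\kappa>1/2$. Indeed, for such $\kappa$ the change in $v_n$ is square summable. For $\kappa\le1/2$, take a periodic $r$ with $r_0\ne0$ and $Q_N(r)=0$ at $\Lambda=\Lambda^*$, and truncate it after $J$ periods. The perturbed form has value at most $-c\sqrt J+O(1)$ with $c>0$, which excludes (C4) as in the last proof.

(c) For $N=2$, the bound $\Lambda^*$ is exact even for nonexpansive $S$. Let $\alpha=1$ and $\Lambda>\Lambda^*$, and take $A$, $B$ and $u$ as in the proof of Theorem 3.3(b). The number $d=(\Lambda-1)(1+\beta^2)/(1+\beta)$ satisfies $d^2>1+\beta^2$. Choose $\zeta\in(1,d^2-\beta^2)$ and put

$$z_0=\big(\tau\beta,\ 1+\tfrac12(1+\beta)\zeta\tau^2\big),\quad z_1=(\tau,1),\quad x_0=\frac{z_1+\beta z_0}{1+\beta},\quad x_1=\frac{z_0+\beta z_1}{1+\beta}.$$

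Then $\beta x_i+(1-\beta)z_i=x_{1-i}$ for $i=0,1$. The points $\hat y_i=x_i-\lambda_iAx_i$ satisfy

$$\|\hat y_0\|^2-\|z_0\|^2=(d^2-\beta^2-\zeta)\tau^2+O(\tau^4),\qquad\|\hat y_1\|^2-\|z_1\|^2=(\zeta-1)\tau^2+O(\tau^4).$$

Also $\|\hat y_0-\hat y_1\|\ge d\tau$ and $\|z_0-z_1\|=(1-\beta)\tau+O(\tau^2)$.

Fix a small $\tau>0$. The map that fixes $0$ and sends a sufficiently small disc about $\hat y_i$ to $z_i$ has Lipschitz constant below $1$. By Kirszbraun's theorem [15], it extends to a map $S$ on $\mathbb R^2$ with the same constant. If $\sup_n\alpha_n$ is small, (1.2) alternates between $x_0$ and $x_1$ forever.

**Remark 3.7.** For nonexpansive $S$, conditions (C3) and (C4) are sufficient in the sense of Theorem 3.1, and (C3) is necessary. Beyond Corollary 3.4 and Example 3.6(c), we do not determine the exact condition for that smaller class. We also make no claim that long steps accelerate convergence.

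## 4. Applications

We begin with variational inequalities, for which the iteration of [2] needs no correction. The next result contains Theorem 4.2 of [2].

**Theorem 4.1.** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $S:C\to C$ be quasi-nonexpansive with $I-S$ demiclosed at zero. Suppose $F=F(S)\cap VI(C,A)\ne\emptyset$. For $u\in H$ and $x_0\in C$, define*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C\big(\alpha_nu+(1-\alpha_n)(x_n-\lambda_nAx_n)\big).$$

*Under (C1)–(C4), $x_n\to P_Fu$ in norm. Conversely, given (C2), this conclusion holds for all such data and all weights satisfying (C1) only if (C3) and (C4) hold.*

**Proof.** Let $B$ be the normal cone operator of $C$. It is maximal monotone, $J_\lambda=P_C$, and $(A+B)^{-1}0=VI(C,A)$. For $p,q\in F$ we have both $\langle w,q-p\rangle\ge0$ and $\langle w,p-q\rangle\ge0$, so Theorem 3.1(b) applies. The converse follows from Theorem 3.3, whose examples have $C=H$ and $B=0$. □

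We turn to equilibrium problems. Let $\Theta:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$:

(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 4.2** (see [1]). *Assume (A1)–(A4). Put*

$$B_\Theta x=\{z\in H:\Theta(x,y)\ge\langle y-x,z\rangle\text{ for all }y\in C\}$$

*for $x\in C$, and $B_\Theta x=\emptyset$ otherwise. Then $B_\Theta$ is maximal monotone. Its resolvent $T_\lambda$ sends $x\in H$ to the unique $z\in C$ with $\Theta(z,y)+\lambda^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$.*

**Theorem 4.3.** *Let $\Theta$ satisfy (A1)–(A4), let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $S:C\to C$ be quasi-nonexpansive with $I-S$ demiclosed at zero. Suppose that*

$$F=\{x\in F(S):\Theta(x,y)+\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}\ne\emptyset.$$

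*Under (C1)–(C4), for $u\in H$ and $x_0\in C$, the sequence*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)ST_{\lambda_n}\big(\alpha_nu+(1-\alpha_n)x_n-\lambda_nAx_n\big)$$

*converges in norm to $P_Fu$.*

**Proof.** The inequality defining $F$ says that $-Ax\in B_\Theta x$. Apply Lemma 4.2 and Theorem 3.1(a). □

## References

[1] S. Takahashi, W. Takahashi and M. Toyoda, Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces, J. Optim. Theory Appl. 147 (2010), 27–41.

[2] Z.-M. Wang and W. Lou, A new iterative algorithm of common solutions to quasi-variational inclusion and fixed point problems, J. Math. Comput. Sci. 3 (2013), 57–72.

[3] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899–912.

[4] W. Takahashi, N.-C. Wong and J.-C. Yao, Two generalized strong convergence theorems of Halpern's type in Hilbert spaces and applications, Taiwanese J. Math. 16 (2012), 1151–1172.

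[5] R. I. Boţ, E. R. Csetnek and D. Meier, Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces, Optim. Methods Softw. 34 (2019), 489–514.

[6] R. I. Boţ and D. Meier, A strongly convergent Krasnosel'skiĭ–Mann-type algorithm for finding a common fixed point of a countably infinite family of nonexpansive operators in Hilbert spaces, J. Comput. Appl. Math. 395 (2021), 113589.

[7] P. Giselsson, Nonlinear forward-backward splitting with projection correction, SIAM J. Optim. 31 (2021), 2199–2226.

[8] S. Bartz, M. N. Dao and H. M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, J. Global Optim. 82 (2022), 351–373.

[9] B. Grimmer, Provably faster gradient descent via long steps, SIAM J. Optim. 34 (2024), 2588–2608.

[10] P. L. Combettes and J. I. Madariaga, A geometric framework for stochastic iterations, preprint, 2025.

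[11] G. Teschl, Jacobi Operators and Completely Integrable Nonlinear Lattices, Amer. Math. Soc., Providence, 2000.

[12] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016), 57–95.

[13] R. Benguria, H. Brezis and E. H. Lieb, The Thomas–Fermi–von Weizsäcker theory of atoms and molecules, Comm. Math. Phys. 79 (1981), 167–180.

[14] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[15] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. 22 (1934), 77–108.
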